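\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}_x}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\us}{\underline{s}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\parskip=5pt

\title{Impulse Control with a Two-Step Setup Cost:\\ A Short Proof for the Discounted Brownian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
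Xu, Yao and Zhang analyzed a discounted Brownian inventory model in which the setup cost of an order is $K_1$ up to a quantity $Q$ and $K_2\in(K_1,2K_1]$ beyond it. The holding/backorder cost is convex, polynomially bounded, and sufficiently steep for large backlogs. They proved a dichotomy. Either an $(s,S)$ policy with large orders is optimal from every initial level, or an $(s,S)$ policy with small orders is optimal from every level $x\geqslant S-Q$ and is beaten at some lower levels by a policy with a state-dependent order-up-to level. Under a sign condition, this last policy is optimal among those that accumulate no local time at one particular level. We give a short, self-contained proof of all these statements. The proof needs no comparison theorem for policies, and the inequalities that rule out better orders follow from one identity and the monotonicity of the intervention operator.
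\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider a single item whose inventory is reviewed continuously and whose unmet demand is backlogged. If nothing is ordered, the inventory level is
\[
X(t)=x-\mu t+\sigma B(t),
\]
where $\mu,\sigma>0$ and $B$ is a standard Brownian motion. A policy $\phi=\{(\tau_n,\xi_n):n\geqslant0\}$ orders the quantity $\xi_n\geqslant0$ at time $\tau_n$, and produces the level
\[
Z(t)=X(t)+\sum_{\tau_n\leqslant t}\xi_n,\qquad Z(0-)=x.
\]
An order of size $\xi$ costs $K(\xi)+k\xi$, where $k\geqslant0$ and
\[
K(\xi)=K_1\mathbf{1}_{\{0<\xi\leqslant Q\}}+K_2\mathbf{1}_{\{\xi>Q\}}
\]
for a threshold $Q>0$. Given a holding/backorder cost rate $g$ and a discount rate $\beta>0$, the problem is to minimize
\[
\mathsf{DC}(x,\phi)=\E\Big[\int_0^\infty e^{-\beta t}g(Z(t))\dd t+\sum_{n\geqslant0}e^{-\beta\tau_n}\big(K(\xi_n)+k\xi_n\big)\Big].
\]

An $(s,S)$ policy orders up to $S$ whenever the level is at most $s$. For a constant setup cost, the optimality of such policies goes back to \citet{Scarf} in discrete time, and to \citet{Bather} and \citet{Sulem} for Brownian demand; \citet{PS} survey the continuous-time theory. Under the long-run average criterion, $(s,S)$ policies remain optimal for very general ordering costs \citep{HYZ,PJN,WY}. Under discounting, \citet{HSZ15} treated continuous ordering costs.

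\citet{XYZ} showed that, under discounting, the jump of $K$ changes the answer. Under the assumptions recalled in \S\ref{sec:model}, they compare the best pair $(s_1,S_1)$ with $S-s\leqslant Q$ and setup cost $K_1$ against the best pair $(s_2,S_2)$ with $S-s\geqslant Q$ and setup cost $K_2$. If the second is at least as good at high initial levels, it is optimal at all levels. Otherwise the first is optimal for $x\geqslant S_1-Q$, and a generalized policy beats it at some lower levels. Under a sign condition, that policy is optimal within a class defined by a local time constraint. Theirs is the only proof of these results that we know. It uses long estimates to solve two systems of KKT conditions. Its lower bound theorem depends on a comparison theorem and on moment bounds from earlier work. The hypotheses of that theorem are then checked for three functions in turn, the last check having ten cases.

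We prove the same four theorems by a shorter route, with four simplifications.
\begin{enumerate}
\item The pairs $(s_i,S_i)$ maximize a ratio. They exist by compactness, and the shape of their cost functions is read off from one convolution formula.
\item Orders only raise the inventory. Hence the terminal term in the lower bound argument is controlled by the policy's own future cost, and neither a comparison theorem nor moment bounds are needed.
\item Let $\cM f(x)=\inf_{y>x}\{K(y-x)+f(y)\}$. Maximality of the ratio is itself the inequality $f\leqslant\cM f$ required of a lower bound. So one function $V$ proves both theorems on $(s,S)$ optimality.
\item The cost $W$ of the generalized policy satisfies $V\leqslant W\leqslant\cM V$. Since $\cM$ is monotone, $W\leqslant\cM W$. This replaces the ten cases.
\end{enumerate}

Several ingredients are borrowed. The policies, the functions $V$ and $W$, the use of local time and the outline for checking the differential inequalities come from \citet{XYZ}. So does the use of a unimodal derivative, for which see also \citet{DY}. Absorbing the proportional cost into $g$ is classical \citep{VW}. Writing costs through the resolvent and optimizing a ratio is the method of \citet{Alvarez}, \citet{AL} and \citet{HSZ15,HSZ17}, and the observation behind item~3 belongs to that method. The operator $\cM$ and its monotonicity are standard \citep{BL}. Our contribution is the simplified argument built from these tools.

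The paper proceeds as follows. The assumptions and the two candidate pairs are in \S\ref{sec:model}, and the theorems are stated in \S\ref{sec:main}. We prove a lower bound theorem in \S\ref{sec:lower} and deduce the theorems in \S\ref{sec:proof}. In \S\ref{sec:conditions}, which the proofs do not use, we explain why Theorem~\ref{thm4} needs its restrictions. Closing remarks are in \S\ref{sec:conclusion}, and Appendix~\ref{sec:appendix} proves the two lemmas that define the policy parameters.

\section{Model formulation and preliminaries}
\label{sec:model}

\subsection{Model formulation}

Let $B$ be a Brownian motion with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. A policy is \emph{admissible} if $0=\tau_0\leqslant\tau_1\leqslant\cdots$ are stopping times, each $\xi_n$ is $\mathcal F_{\tau_n}$-measurable, and $\E[Z(t)-X(t)]<\infty$ for all $t$. We write $\cP$ for the set of these policies and $\Gamma f=\frac12\sigma^2f''-\mu f'$ for the generator of $X$. For a convex function, a prime denotes the right derivative. The following assumptions hold throughout.

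\begin{assumption}
\label{ass:g}
The function $g$ is convex and polynomially bounded, $g(0)=0$, $g(z)>0$ for $z\neq0$, and $\lim_{z\to-\infty}g'(z)+\beta k<-\beta K_1/Q$.
\end{assumption}

\begin{assumption}
\label{ass:K}
$0<K_1<K_2\leqslant2K_1$.
\end{assumption}

These are the assumptions of \citet{XYZ}, except that we do not require $g$ to be $\mathcal C^2$ away from $0$.

We first remove the proportional cost. Put $G(z)=g(z)+\beta kz+\mu k$. By Tonelli's theorem, $\sum_ne^{-\beta\tau_n}\xi_n=\beta\int_0^\infty e^{-\beta t}(Z(t)-X(t))\dd t$. Also $\beta\,\E\int_0^\infty e^{-\beta t}X(t)\dd t=x-\mu/\beta$. Therefore
\begin{equation}
\label{eq:J}
J(x,\phi):=\mathsf{DC}(x,\phi)+kx=\E\Big[\int_0^\infty e^{-\beta t}G(Z(t))\dd t+\sum_{n\geqslant0}e^{-\beta\tau_n}K(\xi_n)\Big],
\end{equation}
and it suffices to minimize $J$. The function $G$ is convex and polynomially bounded, with
\begin{equation}
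\label{eq:slopes}
G'(-\infty)<-\beta K_1/Q\quad\text{and}\quad G'(+\infty)>0.
\end{equation}
In particular, $G$ attains its minimum.

\subsection{Preliminaries}

Let $\lambda_1>0$ and $-\lambda_2<0$ be the roots of $\frac12\sigma^2\lambda^2-\mu\lambda-\beta=0$, and set
\[
p(z)=c\min\{e^{\lambda_1z},e^{-\lambda_2z}\},\qquad c=\frac{2}{\sigma^2(\lambda_1+\lambda_2)},
\]
so that $\int p=1/\beta$. We use two standard formulas for Brownian motion with drift \citep{BS}. The hitting time $\tau$ of a level $s\leqslant x$ satisfies $\E e^{-\beta\tau}=e^{-\lambda_2(x-s)}$, and the cost of never ordering is
\[
R(x):=\E\int_0^\infty e^{-\beta t}G(X(t))\dd t=\int_\R p(x-y)G(y)\dd y=(p*G)(x).
\]
For $a\in\R$, let $U_a(x)=R(x)-ae^{-\lambda_2x}$. Differentiation shows that $U_a\in\mathcal C^2(\R)$ and
\begin{equation}
\label{eq:ode}
\Gamma U_a-\beta U_a+G=0.
\end{equation}
For $s<S$ and $i=1,2$, define
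\[
a_i(s,S)=\frac{R(s)-R(S)-K_i}{e^{-\lambda_2s}-e^{-\lambda_2S}}.
\]
We will use this definition in the form
\begin{equation}
\label{eq:identity}
U_a(s)-U_a(S)-K_i=\big(a_i(s,S)-a\big)\big(e^{-\lambda_2s}-e^{-\lambda_2S}\big),
\end{equation}
in which the last factor is positive.

Consider an $(s,S)$ policy with $K(S-s)=K_i$. Its order cycles are i.i.d., so it is admissible and its cost $h(x)=J(x,(s,S))$ is finite. The strong Markov property gives $h(x)=R(x)-e^{-\lambda_2(x-s)}(R(s)-h(s))$ for $x\geqslant s$. Thus $h=U_a$ on $[s,\infty)$ for some $a$. Since $h(s)=K_i+h(S)$, identity \eqref{eq:identity} determines $a$:
\begin{equation}
\label{eq:sScost}
J(x,(s,S))=
\begin{cases}
U_a(x),&x\geqslant s,\\
K(S-x)+U_a(S),&x\leqslant s,
\end{cases}
\qquad\text{with } a=a_i(s,S).
\end{equation}
As $U_a$ decreases with $a$, we maximize $a_i$. Let
\[
D_1=\{(s,S):0<S-s\leqslant Q\},\quad D_2=\{(s,S):S-s\geqslant Q\},\quad a_i^*=\sup_{D_i}a_i,\quad u_i=U_{a_i^*}.
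\]
The next lemma is proved in Appendix~\ref{app:pairs}.

\begin{lemma}
\label{lem:pairs}
Let $i\in\{1,2\}$.\\
$(a)$ We have $0<a_i^*<\infty$, and the supremum is attained at exactly one pair $(s_i,S_i)\in D_i$. In particular, $u_i(s_i)=K_i+u_i(S_i)$.\\
$(b)$ The function $u_i''$ has exactly one zero, where it changes from negative to positive. The function $u_i'$ has exactly two zeros $\ell_i<r_i$. It is negative on $(\ell_i,r_i)$ and positive outside $[\ell_i,r_i]$.\\
$(c)$ We have $u_i'(s_i)=u_i'(S_i)$ and $\ell_1\leqslant s_1<S_1\leqslant r_1$. If $S_i-s_i\neq Q$, then $s_i=\ell_i$ and $S_i=r_i$.\\
$(d)$ We have $G(s_i)-G(S_i)>\beta K_i$, and $G$ is decreasing on $(-\infty,s_i]$.
\end{lemma}

\begin{remark}
\label{rem:dictionary}
\citet{XYZ} work with the functions
\[
v_A(x)=c\Big[\int_x^\infty e^{\lambda_1(x-y)}g(y)\dd y+\int_0^xe^{-\lambda_2(x-y)}g(y)\dd y-\frac{A}{\lambda_2^2}e^{-\lambda_2x}\Big].
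\]
They maximize over $D_i$ the value of $A$ for which $v_A(s)=v_A(S)+K_i+k(S-s)$, and call the maximum $A_i^*$. Since $R(x)=(p*g)(x)+kx$, we have $v_A(x)+kx=U_a(x)$ for
\[
a=c\Big(\frac{A}{\lambda_2^2}+\int_{-\infty}^0e^{\lambda_2y}g(y)\dd y\Big).
\]
This change of parameter is increasing. Hence our pairs $(s_i,S_i)$ are theirs, $a_1^*\leqslant a_2^*$ means $A_1^*\leqslant A_2^*$, and their $v_i(x)$ is $u_i(x)-kx$.
\end{remark}

\section{Main results}
\label{sec:main}

By \eqref{eq:J} and Remark~\ref{rem:dictionary}, the four theorems below are Theorems 3.1--3.4 of \citet{XYZ}. All are stated under Assumptions~\ref{ass:g} and~\ref{ass:K}. The first two say when an $(s,S)$ policy is optimal.

\begin{theorem}
\label{thm1}
Suppose $a_1^*\leqslant a_2^*$. For every $x\in\R$, the $(s_2,S_2)$ policy is optimal in $\cP$. Its cost $J$ is $u_2(x)$ for $x\geqslant s_2$ and $K_2+u_2(S_2)$ for $x<s_2$.
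\end{theorem}

\begin{theorem}
\label{thm2}
Suppose $a_1^*>a_2^*$. For every $x\geqslant S_1-Q$, the $(s_1,S_1)$ policy is optimal in $\cP$. Its cost $J$ is $u_1(x)$ for $x\geqslant s_1$ and $K_1+u_1(S_1)$ for $S_1-Q\leqslant x<s_1$.
\end{theorem}

Below $S_1-Q$, an order up to $S_1$ costs $K_2$. One may instead order exactly $Q$ and pay $K_1$, or pay $K_2$ and order up to the local minimizer of $u_1$. The next lemma, proved in Appendix~\ref{app:switch}, locates the level at which these two options cost the same.

\begin{lemma}
\label{lem:switch}
Suppose $a_1^*>a_2^*$.\\
$(a)$ The point $\bar S:=r_1$ is the only zero of $u_1'$ in $[S_1,\infty)$.\\
$(b)$ On $[s_1-Q,S_1-Q]$, the function $\cH(x)=K_1+u_1(x+Q)-K_2-u_1(\bar S)$ is strictly decreasing and has a zero $\us$. Moreover, $\us<S_1-Q$.
\end{lemma}

\begin{definition}[\citealp{XYZ}]
For $a_1^*>a_2^*$, the \emph{generalized policy} $\phi^*$ waits while the level exceeds $s_1$, and from a level $x\leqslant s_1$ orders up to
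\[
S^*(x)=
\begin{cases}
S_1,&S_1-Q<x\leqslant s_1,\\
x+Q,&\us\leqslant x\leqslant S_1-Q,\\
\bar S,&x<\us.
\end{cases}
\]
\end{definition}

Started from $x\geqslant S_1-Q$, this is the $(s_1,S_1)$ policy. Since every order lands in $[s_1,\infty)$, formula \eqref{eq:sScost} gives\footnote{If $x=\us=s_1-Q$, the first order lands at $s_1$ and a second follows at once. By \eqref{eq:Hleft} this requires $K_2=2K_1$, so the two orders can be merged at the same cost. It therefore does not matter whether simultaneous orders are allowed.}
\begin{equation}
\label{eq:W}
W(x):=J(x,\phi^*)=
\begin{cases}
u_1(x),&x>s_1,\\
K_1+u_1(S_1),&S_1-Q<x\leqslant s_1,\\
K_1+u_1(x+Q),&\us\leqslant x\leqslant S_1-Q,\\
K_2+u_1(\bar S),&x<\us.
\end{cases}
\end{equation}

\begin{theorem}
\label{thm3}
Suppose $a_1^*>a_2^*$. The policy $\phi^*$ is strictly cheaper than the $(s_1,S_1)$ policy\\
$(a)$ for every $x\in(\us,S_1-Q)$, if $u_1'(s_1)=u_1'(S_1)=0$;\\
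$(b)$ for every $x<S_1-Q$, if $u_1'(s_1)=u_1'(S_1)<0$.
\end{theorem}

The original statement of $(b)$ excludes $x=\us$. The proof below shows that the inequality is strict there as well.

For the last theorem, let $L^z$ be the semimartingale local time of $Z$ at $z$. It is continuous and nondecreasing, and $\mathrm dL^z_t$ is carried by $\{t:Z(t-)=Z(t)=z\}$ \citep[Chapter~IV, Theorem~69]{Protter}. Set
\[
\cP_{\{\us\}}=\Big\{\phi\in\cP:\E\int_0^\infty e^{-\beta t}\dd L_t^{\us}=0\Big\}.
\]
These are the policies for which $L^{\us}\equiv0$ almost surely.

\begin{theorem}
\label{thm4}
Suppose $a_1^*>a_2^*$ and $\Xi(\us):=G(\us)-\beta\big(K_2+u_1(\bar S)\big)\geqslant0$. For every $x<S_1-Q$, the policy $\phi^*$ is optimal in $\cP_{\{\us\}}$, and its cost is given by \eqref{eq:W}.
\end{theorem}

\section{Lower bound theorem}
\label{sec:lower}

Call a continuous $f:\R\to\R$ \emph{piecewise $\mathcal C^2$} if it is $\mathcal C^2$ outside a finite set $\mathcal S$, and $f'$ and $f''$ have finite one-sided limits at each point of $\mathcal S$. Such an $f$ is a difference of convex functions. By the Meyer--It\^o and occupation time formulas \citep[Chapter~IV, Theorem~70 and Corollary~1]{Protter}, $Z$ spends zero time in $\mathcal S$ and
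\begin{equation}
\label{eq:ito}
\begin{split}
f(Z(T))=f(x)&+\int_0^T\Gamma f(Z(t))\dd t+\sigma\int_0^Tf'(Z(t))\dd B(t)\\
&+\sum_{0\leqslant t\leqslant T}\big[f(Z(t))-f(Z(t-))\big]+\frac12\sum_{z\in\mathcal S}\big[f'(z+)-f'(z-)\big]L_T^z.
\end{split}
\end{equation}
Recall that $\cM f(x)=\inf_{y>x}\{K(y-x)+f(y)\}$.

\begin{proposition}
\label{prop:lower}
Let $f$ be piecewise $\mathcal C^2$, and suppose that
\begin{itemize}
\item[\rm(i)] $\Gamma f-\beta f+G\geqslant0$ outside $\mathcal S$;
\item[\rm(ii)] $f\leqslant\cM f$;
\item[\rm(iii)] $f$ is constant near $-\infty$, and $f\leqslant R$ near $+\infty$.
\end{itemize}
Then $J(x,\phi)\geqslant f(x)$ for every $x\in\R$ and every $\phi\in\cP$ such that $L^z\equiv0$ at each discontinuity $z$ of $f'$. In particular, if $f\in\mathcal C^1$, the bound holds for all $\phi\in\cP$.
\end{proposition}

\begin{proof}
We may assume $J(x,\phi)<\infty$. Then, almost surely, each bounded time interval contains finitely many nonzero orders. The local time terms in \eqref{eq:ito} vanish by hypothesis. Apply the product rule to $e^{-\beta t}f(Z(t))$, using (i) between orders and (ii) at each order. This gives
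\begin{equation}
\label{eq:path}
f(x)+N(T)\leqslant\int_0^Te^{-\beta t}G(Z(t))\dd t+\sum_{\tau_n\leqslant T}e^{-\beta\tau_n}K(\xi_n)+e^{-\beta T}f(Z(T))
\end{equation}
for all $T\geqslant0$, where $N$ is a continuous local martingale with $N(0)=0$.

We bound the last term by the cost incurred after $T$. Let $z_0$ minimize $G$, and put $G_+(z)=G(z\vee z_0)$ and $R_+=p*G_+$. The function $G-G_+$ is nonincreasing, hence so is $R-R_+$. Also $R_+$ is bounded below. So (iii) gives $f\leqslant R_++C$ on $\R$ for some constant $C$. Next, $G_+$ is nondecreasing, $G_+\leqslant G$, and orders are nonnegative. Hence
\[
G(Z(t))\geqslant G_+\big(Z(T)+X(t)-X(T)\big)\quad\text{for }t\geqslant T.
\]
For a bounded stopping time $T$, the strong Markov property of $B$ now yields
\[
\E\big[e^{-\beta T}R_+(Z(T))\big]\leqslant\E\int_T^\infty e^{-\beta t}G(Z(t))\dd t.
\]
Choose bounded stopping times $T_m\uparrow\infty$ with $\E N(T_m)=0$. Taking expectations in \eqref{eq:path} gives $f(x)\leqslant J(x,\phi)+C\,\E e^{-\beta T_m}$, and the last term tends to $0$.
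\end{proof}

\section{Proof of main results}
\label{sec:proof}

One lower bound serves both alternatives. Let $j=2$ if $a_1^*\leqslant a_2^*$, and $j=1$ otherwise. Write $u=u_j$ and $\ell=\ell_j$, and define
\[
V(x)=u(x\vee\ell).
\]
Since $a_j^*\geqslant a_i$ on $D_i$ for both $i$, identity \eqref{eq:identity} gives
\begin{equation}
\label{eq:key}
u(x)-u(y)\leqslant K(y-x)\quad\text{for all }x\leqslant y.
\end{equation}
If $j=2$, then $u(s_2)-u(S_2)=K_2>K_1$. So \eqref{eq:key} and Lemma~\ref{lem:pairs}$(c)$ show that
\begin{equation}
\label{eq:large}
S_2-s_2>Q\quad\text{and}\quad s_2=\ell\qquad\text{when }j=2.
\end{equation}
Together with Lemma~\ref{lem:pairs}$(c)$ for $j=1$, this gives $\ell\leqslant s_j$ in both cases.

\begin{lemma}
\label{lem:V}
The function $V$ is $\mathcal C^1$ and satisfies the hypotheses of Proposition~\ref{prop:lower}. Hence $J(x,\phi)\geqslant V(x)$ for all $x\in\R$ and $\phi\in\cP$.
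\end{lemma}

\begin{proof}
Clearly $V$ is piecewise $\mathcal C^2$. It is $\mathcal C^1$ because $u'(\ell)=0$, and (iii) holds because $a_j^*>0$. For $x<y$, inequality \eqref{eq:key} and the monotonicity of $K$ give
\[
V(x)-V(y)\leqslant K\big((y\vee\ell)-(x\vee\ell)\big)\leqslant K(y-x),
\]
which is (ii). For $x>\ell$, condition (i) is \eqref{eq:ode}. For $x<\ell$, Lemma~\ref{lem:pairs}$(d)$ and \eqref{eq:ode} give
\[
(\Gamma V-\beta V+G)(x)=G(x)-\beta u(\ell)\geqslant G(\ell)-\beta u(\ell)=-\tfrac12\sigma^2u''(\ell).
\]
This is nonnegative because $\ell$ is a local maximizer of $u$.
\end{proof}

\subsection{Optimality of the $(s_2,S_2)$ policy when $a_1^*\leqslant a_2^*$}

By \eqref{eq:large} and \eqref{eq:sScost}, the $(s_2,S_2)$ policy costs $u(x)$ for $x\geqslant\ell$, and $K_2+u(S_2)=u(\ell)$ for $x<\ell$. Its cost is thus $V$, and Lemma~\ref{lem:V} proves Theorem~\ref{thm1}.\qed

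\subsection{Optimality of the $(s_1,S_1)$ policy for $x\geqslant S_1-Q$ when $a_1^*>a_2^*$}
\label{sec:proof2}

For $x\geqslant s_1$, the policy costs $u(x)=V(x)$. If $S_1-Q\leqslant x<s_1$, then $S_1-s_1<Q$, so $s_1=\ell$ by Lemma~\ref{lem:pairs}$(c)$. The cost is then $K_1+u(S_1)=u(\ell)=V(x)$. Lemma~\ref{lem:V} proves Theorem~\ref{thm2}.\qed

\subsection{Proof of Theorem~\ref{thm3}}

For $x<S_1-Q$, the $(s_1,S_1)$ policy costs $K_2+u(S_1)$. By \eqref{eq:W}, Lemma~\ref{lem:switch}$(b)$ and Lemma~\ref{lem:pairs}$(b)$--$(c)$,
\[
W(x)\leqslant K_2+u(\bar S)\leqslant K_2+u(S_1).
\]
The first inequality is strict if $x>\us$, because then $\cH(x)<0$. The second is strict if $u'(S_1)<0$, because then $S_1<\bar S$.\qed

\subsection{Optimality of the generalized policy in $\cP_{\{\us\}}$ when $a_1^*>a_2^*$ and $\Xi(\us)\geqslant0$}

Under $\phi^*$ we have $Z(t)\geqslant s_1>\us$ for all $t\geqslant0$, so $\phi^*\in\cP_{\{\us\}}$. It remains to apply Proposition~\ref{prop:lower} to $W$. By \S\ref{sec:proof2}, $W=V$ on $[S_1-Q,\infty)$.

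\emph{Regularity and condition} (iii). Since $\cH(\us)=0$ and $u(s_1)=K_1+u(S_1)$, formula \eqref{eq:W} shows that $W$ is continuous and piecewise $\mathcal C^2$, and that it satisfies (iii). Its one-sided slopes at $S_1-Q$ are $u'(S_1)$ and $V'(S_1-Q)$. By Lemma~\ref{lem:pairs}$(c)$, both equal $u'(s_1)$ if $S_1-s_1=Q$, and both vanish otherwise. So $W'$ can jump only at $\us$.

\emph{Condition} (ii). The function $V$ is nonincreasing up to $\bar S$ and increasing afterwards. Hence, for $x<S_1-Q$,
\[
\cM V(x)=\min\{K_1+V(x+Q),\;K_2+u(\bar S)\}=W(x).
\]
The second equality holds because the first entry of the minimum is nonincreasing in $x$ and equals the other entry at $\us$. For $x\geqslant S_1-Q$ we have $W(x)=V(x)\leqslant\cM V(x)$. Finally, $V\leqslant W$ by Lemma~\ref{lem:V}, since $W$ is the cost of an admissible policy. Therefore
\[
W\leqslant\cM V\leqslant\cM W.
\]

\emph{Condition} (i). On $(S_1-Q,\infty)$ it is inherited from $V$. For $\us<x<S_1-Q$, we use \eqref{eq:ode}, the convexity of $G$, and Lemma~\ref{lem:pairs}$(d)$ to get
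\begin{align*}
(\Gamma W-\beta W+G)(x)&=G(x)-G(x+Q)-\beta K_1\\
&\geqslant G(S_1-Q)-G(S_1)-\beta K_1\geqslant G(s_1)-G(S_1)-\beta K_1>0.
\end{align*}
For $x<\us$, the left side equals $G(x)-\beta(K_2+u(\bar S))$. By Lemma~\ref{lem:pairs}$(d)$, this is at least $\Xi(\us)\geqslant0$.

Proposition~\ref{prop:lower} now gives $J(x,\phi)\geqslant W(x)$ for all $\phi\in\cP_{\{\us\}}$, which proves Theorem~\ref{thm4}.\qed

\section{The two restrictions in Theorem~\ref{thm4}}
\label{sec:conditions}

\citet[\S6]{XYZ} show that $\Xi(\us)\geqslant0$ for large $Q$. We add the observation that neither this condition nor the local time constraint can be dropped.

\begin{proposition}
Suppose $a_1^*>a_2^*$.\\
$(a)$ If $\Xi(\us)<0$, there is an $x<\us$ from which $\phi^*$ is not optimal in $\cP_{\{\us\}}$.\\
$(b)$ If $K_2<2K_1$, then $\phi^*$ is not optimal in $\cP$ from $x=\us$.
\end{proposition}

\begin{proof}
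$(a)$ Let $w=K_2+u_1(\bar S)$. Take $x$ in a bounded open interval on which $G<\beta w$ and whose closure lies below $\us$. Wait until the exit time $\tau$ from this interval, and then follow $\phi^*$. This policy never visits $\us$, and it costs $\E[\int_0^\tau e^{-\beta t}G(X(t))\dd t+e^{-\beta\tau}w]<w=W(x)$.

$(b)$ By \eqref{eq:Hleft} and Lemma~\ref{lem:switch}$(b)$, $\us+Q\in(s_1,S_1)$, so $\kappa:=u_1'(\us+Q)<0$. By \eqref{eq:W}, $W(\us+y)=W(\us)+\kappa y^++O(y^2+|y|^n)$ on $\R$ for some $n\geqslant2$. Waiting for a time $t$ and then following $\phi^*$ therefore costs $W(\us)+\kappa\sigma\sqrt{t/(2\pi)}+O(t)$. This is less than $W(\us)$ for small $t>0$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

The proof handles the jump of the setup cost through \eqref{eq:key}, which needs only the definition of $a_1^*$ and $a_2^*$. Monotonicity of $K$ transfers that inequality to $V$, and monotonicity of $\cM$ transfers it to $W$. The bound $K_2\leqslant2K_1$ is used only to show that $a_2^*>0$ and that $\us$ exists in $[s_1-Q,S_1-Q)$. Like the original theorems, ours do not identify an optimal policy in all of $\cP$ when $a_1^*>a_2^*$ and $x<S_1-Q$.

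\section{Appendix}
\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:pairs}}
\label{app:pairs}

\emph{Existence in $(a)$.} By convexity, $G(z)-G(z-1)\leqslant G'(z)\leqslant G(z+1)-G(z)$. So $G'$ and $R'=p*G'$ are polynomially bounded. Monotone convergence and \eqref{eq:slopes} give $R'(-\infty)<-K_1/Q$ and $R'(+\infty)>0$. For very negative $s$, it follows that $R(s)-R(s+iQ)>iK_1\geqslant K_i$. Since $(s,s+iQ)\in D_i$, we get $a_i^*>0$.

For each $a>0$, the derivative $U_a'(x)=R'(x)+a\lambda_2e^{-\lambda_2x}$ exceeds a positive constant outside some interval $[-b,b]$. Fix $a\in(0,a_i^*)$. By \eqref{eq:identity}, the nonempty set $\{(s,S)\in D_i:a_i(s,S)\geqslant a\}$ equals the closed set $\{(s,S)\in\overline{D_i}:U_a(s)-U_a(S)\geqslant K_i\}$. Its points satisfy $s<b$ and $S>-b$, and hence
\[
\min_{[-b,\infty)}U_a\leqslant U_a(S)<U_a(s)\leqslant\max_{(-\infty,b]}U_a.
\]
Since $U_a(\pm\infty)=\pm\infty$, the set is compact. So $a_i^*$ is finite and attained.

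$(b)$ At a maximizer we have $u_i(s)>u_i(S)$, so $u_i'$ is negative somewhere. It is positive near $\pm\infty$, so $u_i''$ takes both signs. Now $R''(x)=\int p(x-y)\dd G'(y)$, where $\mathrm dG'$ is a nonnegative measure. Thus
\[
e^{\lambda_2x}u_i''(x)=c\int_\R\min\big\{e^{(\lambda_1+\lambda_2)(x-y)},1\big\}\,e^{\lambda_2y}\dd G'(y)-\lambda_2^2a_i^*,
\]
and the right side is nondecreasing in $x$. If it vanished at two points $x<x'$, then $\mathrm dG'$ would have no mass on $(x,\infty)$. It would then vanish on all of $[x,\infty)$ and never be positive, a contradiction. So $u_i''$ has one zero, where it changes from negative to positive. The claim about $u_i'$ follows.

$(c)$ By \eqref{eq:identity}, any maximizer $(s,S)$ of $a_i$ also maximizes $u_i(s)-u_i(S)$ over $D_i$. Translating both endpoints gives $u_i'(s)=u_i'(S)$. In $D_1$ we may lower $S$, so $u_1'(S)\leqslant0$ and $[s,S]\subseteq[\ell_1,r_1]$. In $D_2$ we may raise $S$, so $u_2'(S)\geqslant0$ and, by $(b)$, $[s,S]\supseteq[\ell_2,r_2]$. If $S-s\neq Q$, we may move $S$ both ways, so $u_i'(s)=u_i'(S)=0$.

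\emph{Uniqueness in $(a)$.} By $(b)$ and $(c)$, the interval $[s,S]$ of any maximizer is a sublevel set of $u_i'$. Two distinct maximizers would give nested intervals. On their difference, $u_i'$ would be negative almost everywhere if $i=1$, and positive almost everywhere if $i=2$. This is impossible, since the integral of $u_i'$ over each interval is $-K_i$.

$(d)$ Parts $(b)$ and $(c)$ give $u_i''(s_i)<0<u_i''(S_i)$. Subtracting \eqref{eq:ode} at the two points yields
\[
G(s_i)-G(S_i)=\beta K_i+\tfrac12\sigma^2\big(u_i''(S_i)-u_i''(s_i)\big)>\beta K_i.
\]
A convex function with $G(s_i)>G(S_i)$ is decreasing on $(-\infty,s_i]$.\qed

\subsection{Proof of Lemma~\ref{lem:switch}}
\label{app:switch}

Part $(a)$ and the strict monotonicity of $\cH$ follow from $\ell_1\leqslant s_1<S_1\leqslant r_1$. Since $u_1(s_1)=K_1+u_1(S_1)$,
\begin{equation}
\label{eq:Hleft}
\cH(s_1-Q)=(2K_1-K_2)+\big(u_1(S_1)-u_1(\bar S)\big)\geqslant2K_1-K_2\geqslant0.
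\end{equation}
At the other endpoint, $\cH(S_1-Q)=u_1(s_1)-u_1(\bar S)-K_2$. If $\bar S-s_1\leqslant Q$, this is at most $K_1-K_2<0$ by \eqref{eq:identity}. Otherwise $a_2(s_1,\bar S)\leqslant a_2^*<a_1^*$, and \eqref{eq:identity} again shows that it is negative. The intermediate value theorem gives $(b)$.\qed

\begin{thebibliography}{99}

\bibitem[Alvarez(2004)]{Alvarez}
Alvarez, L.~H.~R. 2004. A class of solvable impulse control problems. \emph{Appl. Math. Optim.} \textbf{49} 265--295.

\bibitem[Alvarez and Lempa(2008)]{AL}
Alvarez, L.~H.~R., J.~Lempa. 2008. On the optimal stochastic impulse control of linear diffusions. \emph{SIAM J. Control Optim.} \textbf{47} 703--732.

\bibitem[Bather(1966)]{Bather}
Bather, J.~A. 1966. A continuous time inventory model. \emph{J. Appl. Probab.} \textbf{3} 538--549.

\bibitem[Bensoussan and Lions(1984)]{BL}
Bensoussan, A., J.-L. Lions. 1984. \emph{Impulse Control and Quasi-Variational Inequalities}. Gauthier-Villars, Paris.

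\bibitem[Borodin and Salminen(2002)]{BS}
Borodin, A.~N., P.~Salminen. 2002. \emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser, Basel.

\bibitem[Dai and Yao(2013)]{DY}
Dai, J.~G., D.~Yao. 2013. Brownian inventory models with convex holding cost, part 2: Discount-optimal controls. \emph{Stochastic Systems} \textbf{3} 500--573.

\bibitem[He et~al.(2017)]{HYZ}
He, S., D.~Yao, H.~Zhang. 2017. Optimal ordering policy for inventory systems with quantity-dependent setup costs. \emph{Math. Oper. Res.} \textbf{42} 979--1006.

\bibitem[Helmes et~al.(2015)]{HSZ15}
Helmes, K.~L., R.~H. Stockbridge, C.~Zhu. 2015. A measure approach for continuous inventory models: Discounted cost criterion. \emph{SIAM J. Control Optim.} \textbf{53} 2100--2140.

\bibitem[Helmes et~al.(2017)]{HSZ17}
Helmes, K.~L., R.~H. Stockbridge, C.~Zhu. 2017. Continuous inventory models of diffusion type: Long-term average cost criterion. \emph{Ann. Appl. Probab.} \textbf{27} 1831--1885.

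\bibitem[Perera et~al.(2018)]{PJN}
Perera, S., G.~Janakiraman, S.-C. Niu. 2018. Optimality of $(s,S)$ inventory policies under renewal demand and general cost structures. \emph{Prod. Oper. Manag.} \textbf{27} 368--383.

\bibitem[Perera and Sethi(2023)]{PS}
Perera, S.~C., S.~P. Sethi. 2023. A survey of stochastic inventory models with fixed costs: Optimality of $(s,S)$ and $(s,S)$-type policies---Continuous-time case. \emph{Prod. Oper. Manag.} \textbf{32} 154--169.

\bibitem[Protter(2005)]{Protter}
Protter, P.~E. 2005. \emph{Stochastic Integration and Differential Equations}, 2nd ed. Springer, Berlin.

\bibitem[Scarf(1960)]{Scarf}
Scarf, H. 1960. The optimality of $(S,s)$ policies in the dynamic inventory problem. In \emph{Mathematical Methods in the Social Sciences}. Stanford University Press, 196--202.

\bibitem[Sulem(1986)]{Sulem}
Sulem, A. 1986. A solvable one-dimensional model of a diffusion inventory system. \emph{Math. Oper. Res.} \textbf{11} 125--133.

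\bibitem[Veinott and Wagner(1965)]{VW}
Veinott, A.~F., H.~M. Wagner. 1965. Computing optimal $(s,S)$ inventory policies. \emph{Management Sci.} \textbf{11} 525--552.

\bibitem[Wei and Yao(2020)]{WY}
Wei, B., D.~Yao. 2020. Ergodic inventory control with diffusion demand and general ordering costs. arXiv:2012.02912.

\bibitem[Xu et~al.(2019)]{XYZ}
Xu, F., D.~Yao, H.~Zhang. 2019. Impulse control with discontinuous setup costs: Discounted cost criterion. arXiv:1911.05308. Numbering refers to the version dated September 2020.

\end{thebibliography}
\end{document}
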